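# On the rate of convergence of adaptive grid refinement for optimization problems with probust constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berthold, Heitsch, Henrion and Schwientek proved that the cluster points of their two-level algorithm solve the underlying probust optimization problem. We extend this theorem under weaker assumptions and determine the exact worst-case rate of the same algorithm for smooth problems.

The rate requires a compact decision set, a log-concave distribution and a sufficiently high probability level ($p>1/2$ in the Gaussian case). The constraints must be smooth and either affine in the random vector, or convex in it with bounded sublevel sets and a Slater point. Let the index set consist of $d$-dimensional boxes or compact manifolds, and let $\kappa\in\{0,\dots,d\}$ be a rank parameter of the constraints, with $\kappa\in\{0,d\}$ for boxes. If the additive lower level errors decay fast enough, at most $O(\varepsilon^{-d(d+2)/(4+2\kappa)})$ iterates miss the probability level by $\varepsilon$ or more.

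Linear Gaussian examples show that this exponent is exact for every pair $(d,\kappa)$. For $\kappa=d$ no other choice of grids has a better worst-case order. For $\kappa<d$ the algorithm can be polynomially slower than uniform refinement.

**Keywords** Probust constraints · Chance constraints · Semi-infinite optimization · Adaptive discretization · Rate of convergence

**Mathematics Subject Classification** 65K05 · 90C15 · 90C17 · 90C34

## 1 Introduction

A chance constraint accepts a decision if a system of random inequalities holds with a prescribed probability (Prékopa 1995). This system is often infinite. The operator of a water reservoir, for example, wants the level to stay above a critical mark at every instant of the day. Such requirements lead to problems with *probust* constraints (van Ackooij et al. 2020):

$$\min\{f(x)\mid \mathbb P(g(x,\xi,t)\le 0\ \ \forall t\in T)\ge p,\ x\in X\}.\tag{1}$$

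Here $X\subseteq\mathbb R^n$, $\xi$ is an $s$-dimensional random vector and $p\in(0,1)$.

Berthold et al. (2022) solve (1) by alternating between two problems. The upper level optimizes $x$ with $T$ replaced by a finite grid. The lower level adds the index that reduces the probability most at the current decision. Their Theorem 1 states that every cluster point of the decisions solves (1) if the errors on both levels tend to zero. It assumes that $f$ and $g$ are continuous, $X$ is closed, $T\subseteq\mathbb R^d$ is compact, $\xi$ has a density, and

$$\{z\mid \max_{t\in K}g(x,z,t)=0\}\ \text{ is a Lebesgue null set for all }x\in X\text{ and all compact }K\subseteq T.\tag{2}$$

The advantage over uniform grids is shown there by numerical experiments. Solution methods for (1) are also the subject of the thesis of Berthold (2022). We are not aware of a rate of convergence for the alternating algorithm.

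More is known in deterministic semi-infinite programming. Still (2001) bounds the discretization error in terms of the mesh size. For the adaptive method of Blankenship and Falk (1976), packing arguments give iteration bounds (Mutapcic and Boyd 2009; Turan et al. 2023), and Seidel and Küfer (2022) give a quadratically convergent variant. In that setting a single index witnesses the whole infeasibility of a decision. In (1) the missing probability may be spread over many indices, each of which contributes very little. Moreover, the decision changes in every step, so the usual analysis of a greedy method for one fixed set function does not apply.

Our main result (Theorem 2) gives a rate under the smoothness, convexity and log-concavity assumptions of Sect. 4.1. If the additive lower level errors decay fast enough, at most $O(\varepsilon^{-1/\beta})$ iterates miss the level $p$ by $\varepsilon$ or more, where

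$$\beta=\frac{2(2+\kappa)}{d(d+2)}.\tag{3}$$

Here $d$ is the dimension of $T$, and $\kappa+1$ is a lower bound for the rank of $(g,\nabla_tg)$ as a function of the random vector. The value $\kappa=0$ is always allowed. The exponent does not depend on $n$ or $s$, and it cannot be improved for any $(d,\kappa)$ (Theorem 3). For a one-dimensional index set, the order after $k$ steps is thus $k^{-2}$ under full rank and only $k^{-4/3}$ in general. Uniform grids give $k^{-2}$ in both cases.

Section 2 describes the algorithm. In Sect. 3 we extend the qualitative convergence theorem. Section 4 proves the rate and Sect. 5 its sharpness. Section 6 applies the result to the reservoir problem of Berthold et al. (2022).

## 2 The algorithmic framework

Let $P$ be the law of $\xi$. For $M\subseteq T$ put

$$V(x,M):=\bigcup_{t\in M}\{z\mid g(x,z,t)>0\},\qquad \varphi(x,M):=1-P(V(x,M)),$$

$$\operatorname{val}(M):=\inf\{f(x)\mid x\in X,\ \varphi(x,M)\ge p\}.$$

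We write $t$ for the singleton $\{t\}$. For a finite grid $I$, the *gain* of an index and the best gain are

$$G(x,I,t):=P(V(x,t)\setminus V(x,I)),\qquad \Gamma(x,I):=\sup_{t\in T}G(x,I,t).$$

For finite $M$, the union bound gives

$$\varphi(x,I)-\varphi(x,M)\le\varphi(x,I)-\varphi(x,I\cup M)\le |M|\,\Gamma(x,I).\tag{4}$$

This is the standard inequality for greedy covering (cf. Nemhauser et al. 1978).

Fix $\theta\in(0,1]$, tolerances $\delta_k,\tau_k\ge0$ and a finite initial grid $I_1$. A *run* is a sequence that satisfies, for $k=1,2,\dots$,

$$x_k\in X,\qquad \varphi(x_k,I_k)\ge p,\qquad f(x_k)\le \operatorname{val}(I_k)+\delta_k,\tag{5}$$

$$G(x_k,I_k,t_{k+1})\ge\theta\,\Gamma_k-\tau_k,\qquad I_{k+1}=I_k\cup\{t_{k+1}\},\tag{6}$$

where $\Gamma_k:=\Gamma(x_k,I_k)$. For $\theta=1$ this is the scheme of Berthold et al. (2022, Sect. 3). A smaller $\theta$ allows a fixed relative error on the lower level, as in weak greedy algorithms (Temlyakov 2000) and inexact separation oracles (Oustry and Cerulli 2023).

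## 3 Convergence proof for general distributions and index sets

In this section $T$ is an arbitrary set and $P$ an arbitrary Borel probability measure.

**Theorem 1** *Let $X$ be closed, let $f$ and all $g(\cdot,\cdot,t)$ be lower semicontinuous, and let $\delta_k,\tau_k\to0$. If $\bar x$ is a cluster point of a run and*

$$\lim_{X\ni x\to\bar x}\ \sup_{t\in T}P(V(x,t)\setminus V(\bar x,t))=0,\tag{7}$$

*then $\bar x$ solves* (1).

*Proof* All limits are taken along a subsequence with $x_k\to\bar x\in X$. Let $M$ be finite. By lower semicontinuity, every point of $V(\bar x,M)$ eventually belongs to $V(x_k,M)$. Hence

$$P(V(\bar x,M)\setminus V(x_k,M))\to0.\tag{8}$$

Let $W$ be the union of all the sets $V(\bar x,I_l)$, $l\in\mathbb N$. Given $\varepsilon>0$, choose $l$ with $P(W\setminus V(\bar x,I_l))\le\varepsilon$. For $k\ge l$,

$$\begin{aligned}G(x_k,I_k,t_{k+1})\le{}&P(V(x_k,t_{k+1})\setminus V(\bar x,t_{k+1}))+P(W\setminus V(\bar x,I_l))\\&+P(V(\bar x,I_l)\setminus V(x_k,I_l)).\end{aligned}$$

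By (7) and (8), the upper limit is at most $\varepsilon$. So (6) gives $\Gamma_k\to0$.

For finite $M$, (4) yields $\varphi(x_k,M)\ge p-|M|\Gamma_k$, and (8) then gives $\varphi(\bar x,M)\ge p$. The sets $V(\bar x,t)$ are open in $\mathbb R^s$, so countably many of them cover $V(\bar x,T)$. Therefore $\varphi(\bar x,T)\ge p$. Finally, $f(\bar x)\le\liminf f(x_k)\le \operatorname{val}(T)$ by (5). □

**Remark 1** Suppose that $g$ is continuous and $\mathbb P(g(x,\xi,t)=0)=0$ for all $(x,t)\in X\times T$. By dominated convergence,

$$(x,t)\mapsto 1_{V(x,t)}\in L^1(P)\quad\text{is continuous on }X\times T.\tag{9}$$

For compact $T$ this implies (7). Thus Theorem 1 contains Theorem 1 of Berthold et al. (2022), and (2) is needed for singletons only.

**Remark 2** Condition (7) cannot be dropped. Take $X=T=[0,1]$, $f(x)=x$ and $g=t-x$. Then $x_k=t_k=\frac12-2^{-k}$ is an exact run with an infeasible limit. Harwood et al. (2019) describe the corresponding failure in deterministic semi-infinite programming.

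## 4 The rate of convergence

### 4.1 Assumptions

From now on we assume the following.

**(A1)** $X$ is compact. $T$ is a finite disjoint union of *pieces* of dimension $d\ge1$. Each piece is a compact box or a compact $C^2$ manifold without boundary.

**(A2)** $\xi$ has a log-concave density $\varrho$ with mean $\mu$, and
$$p>p_0:=\sup_{|a|=1}\mathbb P(\langle a,\xi-\mu\rangle\le0).$$

**(A3)** On each piece, $g$ and its derivatives in $(z,t)$ up to order two are continuous in $(x,z,t)$. Each $g(x,\cdot,t)$ is convex and takes a negative value. Moreover, either (a) all these functions are affine and nonconstant, or (b) the sets $\{z\mid g(x,z,t)\le0\}$ lie in a common ball.

For Gaussian distributions $p_0=1/2$. In general $p_0\le1-1/e$ (Lovász and Vempala 2007).

Let $\partial_1,\dots,\partial_d$ denote derivatives in $t$, taken in local coordinates. We call $\kappa\in\{0,\dots,d\}$ *admissible* for a piece if, for $x\in X$ and $t$ in that piece,

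$$\operatorname{rank}\,(\nabla_zg,\nabla_z\partial_1g,\dots,\nabla_z\partial_dg)\ge\kappa+1\quad\text{whenever } g(x,z,t)=0.\tag{10}$$

For a box we also require $\kappa\in\{0,d\}$. By (A3), $\kappa=0$ is always admissible.

The letters $c,C$ denote positive constants that may change from line to line. In this section they depend only on the problem data and on $\theta$, unless stated otherwise. We translate $\xi$ so that $\mu=0$.

The zero set of $g(x,\cdot,t)$ is the boundary of a convex set, so (9) holds. Put

$$\alpha:=\tfrac12(p-p_0),\qquad X_0:=\{x\in X\mid\varphi(x,t)\ge p-\alpha\ \ \forall t\in T\}.$$

The set $X_0$ is compact. By (4),

$$x\in X\setminus X_0,\quad\varphi(x,I)\ge p\qquad\Longrightarrow\qquad\Gamma(x,I)>\alpha.\tag{11}$$

If $g(x,0,t)\ge0$, separation places $\{z\mid g(x,z,t)\le0\}$ in a half-space whose boundary contains the origin. Then $\varphi(x,t)\le p_0<p-\alpha$. By compactness, therefore,

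$$g(x,0,t)\le-c\qquad\text{on }X_0\times T.\tag{12}$$

Let $Q:=[0,1]^d$. For each piece we fix finitely many maps $\chi$, called *charts*. They map **all of** $\mathbb R^d$ into the piece, and the sets $\chi(Q)$ cover it.

- For a box, rescaled to $[-1,1]^d$, we use the Chebyshev substitution $\chi(y)=(\cos\pi y_1,\dots,\cos\pi y_d)$.
- For a manifold, we take local parametrizations defined near $[-1,2]^d$ whose images of $Q$ cover it. We compose them with a smooth map $\mathbb R^d\to[-1,2]^d$ that has bounded derivatives and is the identity near $Q$.

### 4.2 Spheric-radial representation

We use the spheric-radial decomposition (see van Ackooij and Henrion 2014), written in terms of the reciprocal radius. Let $\nu$ be the uniform distribution on $\mathbb S^{s-1}$, and let $x\in X_0$ and $w\in\mathbb S^{s-1}$.

In case (a), write $g=\langle A(x,t),z\rangle-A_0(x,t)$ and put $u(x,w,t):=\langle A,w\rangle/A_0$. In case (b), put $u(x,w,t):=1/\rho$, where $\rho$ is the unique positive root of $g(x,\rho w,t)=0$. In both cases, for $r>0$,

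$$g(x,rw,t)>0\iff 1/r<u(x,w,t).\tag{13}$$

For a given chart we write $v_x(y,w):=u(x,w,\chi(y))$. Gradients of $v_x$ are taken in $y$.

**Lemma 1** *There are constants $L,U,\Lambda\ge1$ and a measurable function $\psi\ge0$ such that the following hold for all $x\in X_0$.*

*(i) We have $u\le U$, and $\nabla v_x(\cdot,w)$ is $L$-Lipschitz on $\mathbb R^d$ for every chart and every $w$.*

*(ii) For nonempty $M\subseteq T$,*
$$1-\varphi(x,M)=\int\!\!\int_{-\infty}^{\sup_{t\in M}u(x,w,t)}\psi(w,\eta)\,d\eta\,d\nu(w).\tag{14}$$
*Moreover,*
$$\psi\le\Lambda,\qquad\psi(w,\eta)\le\Lambda\psi(w,\eta')\quad\text{for }\eta\le\eta'\le U.\tag{15}$$

*(iii) Let $\kappa$ be admissible for a piece and let $\chi$ be one of its charts. There is a function $D:Q\to[0,\infty]$, independent of $x$, with $\int_QD^{d/(2+\kappa)}dy<\infty$ and*
$$\nu\{w\mid|\nabla v_x(y,w)|\le h\}\le D(y)h^\kappa\qquad(y\in Q,\ h>0).\tag{16}$$

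*Proof* (i) In case (a) this follows from $A_0\ge c$, which is (12). In case (b), (12) and (A3) give $c\le\rho\le C$. Convexity gives
$$\langle\nabla_zg(x,\rho w,t),w\rangle\ge-g(x,0,t)/\rho\ge c.$$
By the implicit function theorem, $u$ has bounded derivatives in $t$ up to order two, and

$$\partial_iu(x,w,t)=\frac{\partial_ig(x,\rho w,t)}{\rho^2\langle\nabla_zg(x,\rho w,t),w\rangle}.\tag{17}$$

The chain rule proves (i).

(ii) Let $\omega_s$ be the area of $\mathbb S^{s-1}$. Put $\psi(w,\eta):=\omega_s\eta^{-s-1}\varrho(w/\eta)$ for $\eta>0$, and $\psi:=0$ otherwise. Polar coordinates, the substitution $\eta=1/r$ and (13) give (14).

A log-concave density is bounded by $Ce^{-c|z|}$ and is bounded away from zero near its mean. Enlarge $U$ so that $\varrho\ge c$ on the closed ball of radius $1/U$. The function $H(r):=r^{s+1}\varrho(rw)$ is log-concave, with $H\le C$ and $H(1/U)\ge c$ uniformly in $w$. For $1/U\le r'\le r$ we get
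$$H(r')\ge\min\{H(1/U),H(r)\}\ge(c/C)H(r).$$
This proves (15).

(iii) We first show that, for all $h_1,\dots,h_d>0$, the set $E:=\{w\mid|\partial_iu(x,w,t)|\le h_i\ \forall i\}$ satisfies

$$\nu(E)\le C\max_{|J|=\kappa}\prod_{i\in J}h_i.\tag{18}$$

This is trivial for $\kappa=0$, so let $\kappa\ge1$.

In case (a), the vectors $B_i:=\partial_i(A/A_0)$ together with $A$ span the same space as $A,\partial_1A,\dots,\partial_dA$. Hence the matrix with rows $B_i$ has rank at least $\kappa$. By compactness, at each $(x,t)$ it has a $\kappa\times\kappa$ minor of modulus at least $c$, say with row set $J$. The cone $\{rw\mid w\in E,\ 0\le r\le1\}$ lies in
$$\{z\mid|z|\le1,\ |\langle B_i,z\rangle|\le h_i\ \forall i\in J\}.$$
By Fubini's theorem this set has volume at most $C\prod_{i\in J}h_i$, which gives (18).

In case (b), consider the compact set of triples $(x,z,t)$ with $x\in X_0$, $t\in\chi(Q)$ and $g=0$. At each triple, (10) and $\nabla_zg\ne0$ provide a set $J$ of size $\kappa$ such that $g$, $(\partial_ig)_{i\in J}$ and $s-\kappa-1$ coordinates of $z$ have an invertible Jacobian in $z$. On a small product neighbourhood of the triple, this map is injective in $z$ and its determinant is bounded away from zero. Finitely many such neighbourhoods cover the compact set.

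Let $h_0\le\min_ih_i$ be small, and consider the points $z=rw$ with $w\in E$ and $\rho-h_0\le r\le\rho$. They fill a volume of at least $ch_0\nu(E)$. The corresponding triples lie in the chosen neighbourhoods, and by (17) they satisfy $|g|\le Ch_0$ and $|\partial_ig|\le Ch_i$. A change of variables in each neighbourhood bounds the volume by $Ch_0\max_J\prod_{i\in J}h_i$. This proves (18).

For a manifold, or for $\kappa=0$, (18) gives (16) with constant $D$. For a box with $\kappa=d$, take $h_i=h/(\pi\sin\pi y_i)$. Then (16) holds with $D(y)=C\prod_i(\sin\pi y_i)^{-1}$, and the power $d/(d+2)<1$ of this function is integrable. □

### 4.3 Comparison with uniform grids

Let $M_N$ be the union of the sets $\chi(\{0,\frac1N,\dots,1\}^d)$ over all charts, so that $|M_N|\le CN^d$. The first estimate below adapts the second-order argument of Still (2001).

**Lemma 2** *For $x\in X_0$ we have $\varphi(x,M_N)-\varphi(x,T)\le CN^{-2}$. For $x\in X$, finite $I$ and $\varepsilon\in(0,1]$,*

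$$\varphi(x,I)\ge p,\quad\varphi(x,T)\le p-\varepsilon\qquad\Longrightarrow\qquad\Gamma(x,I)\ge c\,\varepsilon^{(d+2)/2}.\tag{19}$$

*Proof* Let $x\in X_0$ and fix $w$. The maximum of $u(x,w,\cdot)$ over $T$ is attained at some $\chi(y)$ with $y\in Q$. Since $\chi(\mathbb R^d)\subseteq T$, the point $y$ maximizes $v_x(\cdot,w)$ on $\mathbb R^d$, so the gradient vanishes there. At a nearest grid point the value is smaller by at most $LdN^{-2}$. The first claim follows from (14) and $\psi\le\Lambda$.

Under the hypotheses of (19), inequality (4) now gives
$$\varepsilon\le CN^d\,\Gamma(x,I)+\Lambda LdN^{-2}.$$
Choose $N=\lceil(2\Lambda Ld/\varepsilon)^{1/2}\rceil$. For $x\notin X_0$, use (11) instead. □

### 4.4 Spacing of the adaptive grid points

An arbitrary index at distance $h$ from the grid can have a gain of order $h$. The next lemma shows that a nearly optimal index has a much smaller gain. Along rays on which $v_x$ is steep, a longer step would gain considerably more. Hence a fixed share of the gain must come from rays on which $v_x$ is almost stationary.

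**Lemma 3** *Let $x\in X_0$, let $I$ be finite, and let $y,y'\in\mathbb R^d$ with $\chi(y')\in I$ and $h:=|y-y'|>0$. If $G(x,I,\chi(y))\ge\frac\theta2\Gamma(x,I)$, then*

$$\Gamma(x,I)\le Ch^2\,\nu\{w\mid|\nabla v_x(y,w)|\le Ch\}.$$

*Proof* Write $\Gamma=\Gamma(x,I)$ and

$$m(w):=\max_{t\in I}u(x,w,t),\qquad\Delta(w):=(v_x(y,w)-m(w))_+,\qquad\sigma(w):=|\nabla v_x(y,w)|.$$

By (14),

$$G(x,I,\chi(y))=\int\!\!\int_m^{m+\Delta}\psi\,d\eta\,d\nu.\tag{20}$$

Since $m\ge v_x(y',\cdot)$, we have $\Delta\le\sigma h+Lh^2/2$. Put

$$K:=8d\Lambda/\theta,\qquad R:=4\sqrt d\,K,\qquad E:=\{w\mid\sigma(w)>\sqrt d\,LRh\}.$$

Let $w\in E$ with $\Delta(w)>0$. Then $\Delta\le2\sigma h$. Consider the $2d$ points $y\pm Rhe_i$, where the $e_i$ are the coordinate vectors. One of them, say $\tilde y$, satisfies

$$v_x(\tilde y,w)-v_x(y,w)\ge\frac{Rh\sigma}{\sqrt d}-\frac{LR^2h^2}2\ge\frac{Rh\sigma}{2\sqrt d}\ge K\Delta.$$

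Thus $m+K\Delta\le v_x(\tilde y,w)\le U$. By (15),

$$\int_m^{v_x(\tilde y,w)}\psi\,d\eta\ \ge\ K\int_0^{\Delta}\psi(w,m+K\eta)\,d\eta\ \ge\ \frac K\Lambda\int_m^{m+\Delta}\psi\,d\eta.$$

Each of the $2d$ indices $\chi(y\pm Rhe_i)$ belongs to $T$ and so has gain at most $\Gamma$. Summing these gains, we find that $E$ contributes at most $2d\Lambda\Gamma/K=\theta\Gamma/4$ to (20).

The complement of $E$ must therefore contribute at least $\theta\Gamma/4$. On it, $\Delta\le(\sqrt dR+1)Lh^2$. Hence
$$\theta\Gamma/4\le\Lambda(\sqrt dR+1)Lh^2\,\nu(\mathbb S^{s-1}\setminus E).\qquad\square$$

**Lemma 4** *Let $\kappa$ be admissible for a piece $T'$, and let $0<\gamma\le\alpha$. In any run, the number of $k$ with*

$$t_{k+1}\in T',\qquad\Gamma_k\ge\gamma,\qquad\tau_k\le\theta\gamma/2\tag{21}$$

*is at most $C\gamma^{-d/(2+\kappa)}$.*

*Proof* For such $k$, (6) gives $G(x_k,I_k,t_{k+1})\ge\theta\Gamma_k/2>0$. In particular $t_{k+1}\notin I_k$.

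First consider those $k$ with $x_k\notin X_0$. By (11), their gain exceeds $\theta\alpha/2$. By (9) and compactness, $T$ has a finite cover such that, for $t,t'$ in the same member,
$$P(V(x,t)\setminus V(x,t'))\le\theta\alpha/2\qquad\forall x\in X.$$
Each member of the cover therefore contains $t_{k+1}$ for at most one such $k$.

Now fix a chart $\chi$ of $T'$. Let $\mathcal K$ be a finite set of at least two iterations that satisfy (21), $x_k\in X_0$, and $t_{k+1}=\chi(y_k)$ with $y_k\in Q$. The points $y_k$ are distinct. Put

$$h_k:=\min_{l\in\mathcal K\setminus\{k\}}|y_k-y_l|,\qquad Q_k:=\{y\in Q\mid|y-y_k|<h_k/2\}.$$

The sets $Q_k$ are pairwise disjoint. Since $h_k\le\sqrt d$, the volume of $Q_k$ is at least $ch_k^d$.

Fix $k\in\mathcal K$, choose $l$ attaining the minimum, and let $j:=\max\{k,l\}$. The earlier of the two indices $t_{k+1},t_{l+1}$ belongs to $I_j$. So Lemma 3 applies in iteration $j$ with $h=h_k$. Every $y\in Q_k$ is within $2h_k$ of $y_j$. By Lemma 1(i) and (iii),

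$$\gamma\le Ch_k^2\,\nu\{|\nabla v_{x_j}(y_j,\cdot)|\le Ch_k\}\le Ch_k^2\,\nu\{|\nabla v_{x_j}(y,\cdot)|\le(C+2L)h_k\}\le C'D(y)h_k^{2+\kappa}.$$

The last expression no longer involves the decision $x_j$. Raise the inequality to the power $d/(2+\kappa)$, divide by $h_k^d$, integrate over $Q_k$ and sum over $k$. This gives

$$|\mathcal K|\,\gamma^{d/(2+\kappa)}\le C\int_QD(y)^{d/(2+\kappa)}\,dy<\infty.$$

There are finitely many charts and $\gamma\le1$, so the lemma follows. □

### 4.5 The main estimate

**Theorem 2** *Assume (A1)–(A3). Let $\kappa$ be admissible for all pieces and define $\beta$ by* (3). *There are constants $c,C>0$ such that, for every run and every $\varepsilon\in(0,1]$,*

$$\#\{k\mid\varphi(x_k,T)\le p-\varepsilon\}\ \le\ C\varepsilon^{-1/\beta}+\#\{k\mid\tau_k>c\,\varepsilon^{(d+2)/2}\}.\tag{22}$$

*In particular, the left-hand side is $O(\varepsilon^{-1/\beta})$ if $\tau_k=O(k^{-(2+\kappa)/d})$.*

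*Proof* By (19), every $k$ counted on the left has $\Gamma_k\ge\gamma:=c\,\varepsilon^{(d+2)/2}$, where we may take $c\le\alpha$. Apply Lemma 4 to each piece. It shows that at most
$$C\gamma^{-d/(2+\kappa)}=C'\varepsilon^{-1/\beta}$$
of these iterations have $\tau_k\le\theta\gamma/2$. This proves (22). If $\tau_k=O(k^{-(2+\kappa)/d})$, the last term of (22) is also $O(\varepsilon^{-1/\beta})$. □

The proof uses only that $x_k$ is feasible for the current grid. So (22) remains true if the upper level is solved only locally.

**Corollary 1** *In the setting of Theorem 2, let $\tau_k=O(k^{-(2+\kappa)/d})$. Then*

$$\min_{k/2\le j\le k}\,(p-\varphi(x_j,T))_+=O(k^{-\beta}).$$

*Suppose in addition that $X$, $f:\mathbb R^n\to\mathbb R$ and all $g(\cdot,\cdot,t)$ are convex, that $\varphi(\hat x,T)>p$ for some $\hat x\in X$, and that $\delta_k=O(k^{-\beta})$. Then the whole sequence satisfies*

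$$|f(x_k)-\operatorname{val}(T)|=O(k^{-\beta}).$$

*Proof* Let $k$ be large. Put $\varepsilon=C_1k^{-\beta}$, with $C_1$ so large that the bound in (22) is below $k/2$. Then some $j\in[k/2,k]$ has $\varphi(x_j,T)>p-\varepsilon$. This is the first claim.

For jointly convex constraints and a log-concave distribution, the function $\varphi(\cdot,T)$ is log-concave (Prékopa 1995). Put
$$\lambda:=\frac{2\varepsilon}{p\log(\varphi(\hat x,T)/p)}.$$
For large $k$ we have $\lambda\le1$ and $\log(1-\varepsilon/p)\ge-2\varepsilon/p$. Hence $(1-\lambda)x_j+\lambda\hat x$ is feasible in (1). Since $f$ is convex and bounded on $X$, we get $\operatorname{val}(T)\le f(x_j)+C\varepsilon$. The grids are nested, so

$$\operatorname{val}(T)-C\varepsilon-\delta_j\le \operatorname{val}(I_j)\le \operatorname{val}(I_k)\le f(x_k)\le \operatorname{val}(T)+\delta_k.\qquad\square$$

## 5 Sharpness of the rate

Our examples have two groups of constraints. The first needs many indices, each with a small gain. In the second, the decision keeps moving into gaps of the grid, as in the known slow examples for cutting plane methods (Nesterov 2004, Example 3.3.1; see also Turan et al. 2023). For $\kappa<d$, the second group attracts almost all new indices, while the first causes most of the error.

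**Theorem 3** *Let $d\ge1$ and $0\le\kappa\le d$. There is an instance of* (1) *satisfying (A1)–(A3), with $\kappa$ admissible for all pieces, $\xi$ standard Gaussian, $f$ linear and $g$ affine in $(x,z)$, that has the following properties.*

*(i) Every finite grid $I$ satisfies $\operatorname{val}(T)-\operatorname{val}(I)\ge c(1+|I|)^{-2/d}$.*

*(ii) Every run with $\delta_k=\tau_k=0$ satisfies*

$$\operatorname{val}(T)-f(x_k)\ge ck^{-\beta}\quad\text{and}\quad p-\varphi(x_k,T)\ge ck^{-\beta}\qquad\text{for all }k.\tag{23}$$

*Here $c$ may depend on $\theta$ and $|I_1|$.*

*In this instance $X$ is not convex. For $\kappa=0$ there is also an instance that meets the convexity and strict feasibility assumptions of Corollary 1 and has a run with $\theta=1$ and $\delta_k=\tau_k=0$ satisfying* (23).

*Proof* Let $\xi=(\xi_1,\xi_2)$ be standard Gaussian in $\mathbb R^{d+1}\times\mathbb R^{\kappa+1}$. Put

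$$F_1(r):=\mathbb P(|\xi_1|\le r),\qquad F_2(r):=\mathbb P(|\xi_2|\le r-1),\qquad F:=F_1F_2.$$

Choose $r^*>2$ with $p:=F(r^*)>1/2$. On $[2,r^*+1]$, the functions $F_1$, $F_2$ and the derivative of $F$ lie between positive constants. Define

$$x=(r,q)\in X:=[2,r^*+1]\times\mathbb S^{d-\kappa},\qquad f(x):=r.$$

The pieces are $T_1:=\mathbb S^d$ and $T_2:=\mathbb S^\kappa\times\mathbb S^{d-\kappa}$, and

$$g(x,z,t):=\begin{cases}\langle t,z_1\rangle-r,&t\in T_1,\\ \langle a,z_2\rangle+\langle b,q\rangle-r,&t=(a,b)\in T_2.\end{cases}$$

The rank in (10) is $d+1$ on $T_1$ and $\kappa+1$ on $T_2$. We have $\varphi(x,T)=F(r)$, so $\operatorname{val}(T)=r^*$.

For a grid $I$ put $I^i:=I\cap T_i$. By independence,
$$\varphi(x,I)=\varphi_1(r,I^1)\,\varphi_2(r,q,I^2),$$
where $\varphi_i\ge F_i(r)$ is the probability that the constraints indexed by $I^i$ hold.

*Step 1: lower bounds for arbitrary grids.* We claim that, uniformly in $r$,

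$$\varphi_1(r,I^1)-F_1(r)\ge c(1+|I^1|)^{-2/d},\tag{24}$$

$$\max_q\varphi_2(r,q,I^2)-F_2(r)\ge c(1+|I^2|)^{-2/d}.\tag{25}$$

The first bound reflects the classical order of approximation of a ball by polytopes (see Bronstein 2008).

A ball of radius $h$ in $T_i$ has normalized measure at most $Ch^d$. So for $h=c(1+|I^i|)^{-1/d}\le1$, at least half of $T_i$ has distance at least $h$ from $I^i$.

Let $w\in T_1$ be such a point and let $r<\rho\le r+h^2/2$. For all $t\in I^1$,
$$\langle t,\rho w\rangle\le\rho-h^2/2\le r.$$
Thus $\rho w$ satisfies the grid constraints but has norm greater than $r$. The norm and the direction of $\xi_1$ are independent, and the density of the norm is bounded below on the relevant interval. This gives (24).

Next let $(w,q)\in T_2$ be such a point and let $r-1<\rho\le r-1+h^2/2$. Since $\rho\ge1$, all $(a,b)\in I^2$ satisfy

$$\langle a,\rho w\rangle+\langle b,q\rangle=\rho+1-\tfrac12\left(\rho|a-w|^2+|b-q|^2\right)\le r.$$

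Hence the average of $\varphi_2(r,q,I^2)-F_2(r)$ over $q$ is at least $ch^2$. This gives (25).

By (24), $\varphi(x,I)\ge F(r)+c(1+|I^1|)^{-2/d}$. Since $F$ is Lipschitz and $r^*>2$, it follows that

$$r^*-\operatorname{val}(I)\ge c(1+|I^1|)^{-2/d}.\tag{26}$$

This proves (i).

*Step 2: the best gain stays large.* Consider a run as in (ii) and write $x_k=(r_k,q_k)$. We claim that

$$\Gamma_k\ge ck^{-(2+\kappa)/d}.\tag{27}$$

If $r_k=2$, this follows from (19) with $\varepsilon=p-F(2)$.

Let $r_k>2$. Then $\varphi((r_k,q),I_k)\le p$ for all $q$, since otherwise $r_k$ could be decreased. As $\varphi(x_k,I_k)\ge p$, the point $q_k$ maximizes $\varphi_2(r_k,\cdot,I_k^2)$. By (25),
$$\varphi_2(r_k,q_k,I^2_k)\ge F_2(r_k)+c_1k^{-2/d}.$$

For $h\le1$, let $M\subseteq T_2$ consist of the points $(a,q_k)$, where $a$ runs through an $h$-net of $\mathbb S^\kappa$ with at most $Ch^{-\kappa}$ points. The constraints indexed by $M$ imply $|\xi_2|(1-h^2/2)\le r_k-1$. Hence
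$$\varphi_2(r_k,q_k,M)\le F_2(r_k)+C_1h^2.$$
By (4),

$$Ch^{-\kappa}\,\Gamma_k\ge\varphi(x_k,I_k)-\varphi(x_k,I_k\cup M)\ge F_1(2)\left(c_1k^{-2/d}-C_1h^2\right).$$

Taking for $h$ a small multiple of $k^{-1/d}$ proves (27).

*Step 3: few indices are placed in $T_1$.* By (27), all iterations $j\le k$ have $\Gamma_j\ge\gamma:=ck^{-(2+\kappa)/d}$, and we may take $c\le\alpha$. The value $d$ is admissible for $T_1$. So Lemma 4, applied to this piece, gives

$$|I_k^1|\le|I_1|+C\gamma^{-d/(d+2)}\le Ck^{(2+\kappa)/(d+2)}.$$

By (26), $r^*-r_k\ge ck^{-\beta}$. Also
$$p-\varphi(x_k,T)\ge F(r^*)-F(r_k)\ge c(r^*-r_k).$$
This proves (ii).

*Step 4: the convex instance.* Let $\kappa=0$, so that $\xi_2$ is scalar and $a=\pm1$. Replace the sphere in $X$ by the ball $\{q\in\mathbb R^{d+1}\mid|q|\le2\}$. Add a second copy of $T_2$ as a third piece, with $g:=az_2+1-r$ on it. Let $I_1$ consist of two indices of the new piece, one for each sign of $a$.

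For every $I\supseteq I_1$,
$$\varphi((r,q),I)\le\varphi_1(r,I^1)F_2(r),$$
with equality if $\langle b,q\rangle\le1$ for all $(a,b)\in I^2$. Consequently $\varphi(x,T)\le F(r)$ and $\operatorname{val}(T)=r^*$. The point $(r^*+1,0)$ is strictly feasible, and (26) remains true.

In iteration $k$, choose a unit vector $b_k$ at distance at least $h=ck^{-1/d}\le1$ from all $b$ occurring in $I^2_k$. Put
$$r_k:=\operatorname{val}(I_k),\qquad q_k:=(1+h^2/2)\,b_k.$$
For these $b$ we have $\langle b,q_k\rangle\le(1+h^2/2)(1-h^2/2)\le1$. So $(r_k,q_k)$ solves the upper level exactly. The index $(1,b_k)\in T_2$ has gain

$$\varphi_1(r_k,I^1_k)\;\mathbb P\left(r_k-1-h^2/2<\xi_2\le r_k-1\right)\ge ck^{-2/d}.$$

Thus (27) holds. Let $t_{k+1}$ be any exact lower level solution, which exists by (9). Step 3 then gives (23). □

**Remark 3** Under (A1)–(A3), uniform grids with $k$ points give infeasibility $O(k^{-2/d})$, whatever the rank. Indeed, for large $N$, (9) shows that $\varphi(x,M_N)\ge p$ implies $x\in X_0$, and Lemma 2 applies.

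For $\kappa<d$ we have $\beta<2/d$. On the instances of Theorem 3, the adaptive algorithm is therefore polynomially slower than uniform refinement. As a safeguard, one can also add in each iteration the next point of an enumeration of $M_1,M_2,M_4,\dots$. This at most doubles the grid and gives infeasibility $O(k^{-2/d})$ for every iterate.

## 6 An application to water reservoir control

In the instance of Berthold et al. (2022, Sect. 4.2), a linear profit is maximized over a polytope $X\subseteq\mathbb R^{24}$ of hourly releases, with $0\in X$. The level is $p=0.9$ and, for $t\in[0,24]$,

$$g(x,z,t)=-2-0.4\,t-\langle A(t),z\rangle+\sum_{i=1}^{24}x_i\min\{1,(t-i+1)_+\}.$$

The components of $A(t)$ are $\sin(j\pi t/12)$ and $\cos(j\pi t/12)$ for $j=1,\dots,5$. The components of $\xi$ are independent centered Gaussians. The two that belong to frequency $j$ have standard deviation $\sigma_j$, where
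$$(\sigma_1,\dots,\sigma_5)=(0.6,\ 0.1,\ 0.02,\ 0.005,\ 0.0017).$$

**Corollary 2** *Consider any run for this instance with $\theta\in(0,1]$, $\tau_k=O(k^{-3})$ and $\delta_k=O(k^{-2})$. The profit of $x_k$ differs from the optimal profit by $O(k^{-2})$.*

*Proof* Regard $T$ as the disjoint union of the 24 closed unit intervals. Duplicating the break points changes no probability. Then (A1), (A2) and case (a) of (A3) hold.

Since $|A(t)|^2=5$, the nonzero vector $A'(t)$ is orthogonal to $A(t)$. Hence $\kappa=d=1$ is admissible and $\beta=2$. The function $g$ is affine in $(x,z)$. To apply Corollary 1, it remains to find a strictly feasible decision.

We have $|\langle A(t),\xi\rangle|\le\sum_j\sigma_jR_j$ for all $t$, where $R_j$ is the norm of a standard Gaussian vector in the plane. Thus $\mathbb P(R_j>r)=e^{-r^2/2}$. If $R_1\le2.5$ and $R_2,\dots,R_5\le3.9$, the sum is less than $2$. Therefore

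$$\varphi(0,T)\ge1-e^{-3.125}-4e^{-7.605}>0.95>p.\qquad\square$$

## Conclusions

The two-level algorithm converges without a density or a compact index set, provided that (7) holds, and it tolerates a fixed relative error on the lower level. Under (A1)–(A3), its exact worst-case exponent is $2(2+\kappa)/(d(d+2))$. Full rank gives the best order that any grids can guarantee, however the decisions move. Without full rank, selecting indices by probability alone can be slower than uniform refinement.

These results concern the conceptual algorithm with exact probabilities, and not the midpoint heuristic used in its implementation. The constants may depend on all problem data. We do not know whether convexity improves the exponent for $0<\kappa<d$.

## References

Berthold H (2022) Solving probabilistic-robust optimization problems using methods from semi-infinite optimization. Dissertation, Technische Universität Kaiserslautern

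Berthold H, Heitsch H, Henrion R, Schwientek J (2022) On the algorithmic solution of optimization problems subject to probabilistic/robust (probust) constraints. Math Methods Oper Res 96:1–37

Blankenship JW, Falk JE (1976) Infinitely constrained optimization problems. J Optim Theory Appl 19:261–281

Bronstein EM (2008) Approximation of convex sets by polytopes. J Math Sci 153:727–762

Harwood SM, Papageorgiou DJ, Trespalacios F (2019) A note on semi-infinite program bounding methods. arXiv:1912.01763

Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. Random Struct Algorithms 30:307–358

Mutapcic A, Boyd S (2009) Cutting-set methods for robust convex optimization with pessimizing oracles. Optim Methods Softw 24:381–406

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. Math Program 14:265–294

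Nesterov Y (2004) Introductory lectures on convex optimization. Kluwer, Boston

Oustry A, Cerulli M (2023) Convex semi-infinite programming algorithms with inexact separation oracles. arXiv:2307.14181

Prékopa A (1995) Stochastic programming. Kluwer, Dordrecht

Seidel T, Küfer K-H (2022) An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence. Optimization, doi:10.1080/02331934.2020.1804566

Still G (2001) Discretization in semi-infinite programming: the rate of convergence. Math Program 91:53–69

Temlyakov VN (2000) Weak greedy algorithms. Adv Comput Math 12:213–227

Turan EM, Jäschke J, Kannan R (2023) Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219

van Ackooij W, Henrion R (2014) Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions. SIAM J Optim 24:1864–1889

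van Ackooij W, Henrion R, Pérez-Aros P (2020) Generalized gradients for probabilistic/robust (probust) constraints. Optimization 69:1451–1479
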